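# Optimal Frequency Estimation over Routing Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—When $n$ nodes have direct links to a coordinator, sampling and Bloom filters estimate the global frequency of any item within $\varepsilon N$ using $O(\sqrt n/\varepsilon)$ bits, where $N$ is the total count. We ask what happens when messages are relayed along a tree $T$ and every hop is charged. With shared randomness and a universe of at least $1/\varepsilon$ items, the answer for every tree is $\Theta(\Gamma(T)/\varepsilon)$ bits, up to an additive $O(n\log^3(nN/\varepsilon))$. Here $\Gamma(T)^2$ is the value of an explicit linear program, and the lower bound holds for all interactive protocols. Up to the same additive term, the best spanning tree of the planar grid costs $\Theta(\sqrt{n\log n}/\varepsilon)$ bits, where the previous bound was $O(n^{3/4}/\varepsilon)$ words. Feedback from the coordinator is essential: on some trees, for small $\varepsilon$, every one-way protocol loses a factor $\Omega(\sqrt{\log n})$.**

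## I. Introduction

Huang, Yi, Liu and Chen [11] showed that a sampled item can be reported to a coordinator in $O(1)$ bits. Each node stores its sample in a Bloom filter, and the coordinator queries the filters and corrects for false positives. This relies on every filter reaching the place where the queries are asked.

In a sensor network, one of their motivating applications, that place is many hops away. Their filters use independent hash functions, so they cannot simply be merged on the way. One could instead leave the samples near the data and send the queries towards them. Where should samples and queries meet, and what does the best choice cost? We answer this for every routing tree.

### A. Problem definition

A tree $T$ of height $h$ is rooted at the coordinator and has $n\ge2$ other nodes. We identify each such node $v$ with the edge to its parent, and write $T_v$ for its subtree. Node $v$ holds a count $x_{i,v}$ of each item $i\in[u]$. Let $y_i=\sum_vx_{i,v}$ and $N=\sum_iy_i$. The coordinator must produce estimates $Y_i$ such that
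$$\Pr[|Y_i-y_i|\le\varepsilon N]\ge 2/3$$
for every input and every $i$, where $0<\varepsilon\le1/2$.

The nodes know $T$ and share random coins. They may exchange messages with their neighbors for any number of rounds. As usual, each message comes from a prefix-free set determined by the coins and the earlier traffic on its edge, so silence carries no information. The *cost* is the expected number of bits, summed over all edges. Logarithms are to base 2.

### B. Preliminaries and previous results

On the star, the cost is $O(\sqrt n/\varepsilon)$ bits once $N$ is known [11]. Woodruff and Zhang [15] proved a lower bound of $\Omega(\min\{\sqrt n/\varepsilon,1/\varepsilon^2\})$.

On a general tree, mergeable summaries [1] use $O(n/\varepsilon)$ words. The best bound we know of is $O(\sqrt{nh}/\varepsilon)$ words, from the quantile algorithm of Huang, Wang, Yi and Liu [9]. It sees the tree only through its size and height.

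### C. Our results

For a probability distribution $\pi$ on the nodes, write $\mu_v=\pi(T_v)$. Define
$$\Gamma(T)^2=\max_\pi\ \sum_{v,w}\min\{\mu_v,\mu_w\}.$$

In Section IV we give an algorithm with cost
$$O\big(\Gamma(T)/\varepsilon+n\log^3(nN/\varepsilon)\big).$$
In Section V we show that if $u\ge1/\varepsilon$, every protocol has cost $\Omega(\Gamma(T)/\varepsilon)-O(n)$ on some input with $N=O(n^2/\varepsilon)$. Since $\Gamma(T)\ge\sqrt n$, the bounds match up to a constant factor on every tree once $1/\varepsilon$ exceeds $\sqrt n$ by a polylogarithmic factor.

| Tree | $\Gamma(T)$, up to constants | $\sqrt{nh}$, up to constants |
|---|---|---|
| star | $\sqrt n$ | $\sqrt n$ |
| complete binary tree | $\sqrt n$ | $\sqrt{n\log n}$ |
| best spanning tree of the planar grid | $\sqrt{n\log n}$ | at least $n^{3/4}$ |
| path | $n$ | $n$ |

On the star, the optimal algorithm needs no feedback beyond the value of $N$. This fails on trees. We exhibit trees with $\Gamma=O(\sqrt{n\log n})$ on which one-way protocols need $\Omega(\sqrt n\log n/\varepsilon)$ bits for small $\varepsilon$, even when they are told $N$ within a factor of two.

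Section VI treats the grid. It also determines the cost on an arbitrary network, with unrestricted routing, within a factor $O(\sqrt{\log n})$ and an additive term.

## II. Related work

Manjhi, Nath and Gibbons [13] studied frequent items on aggregation trees. Jayaram and Woodruff [12] bounded the per-edge cost of $\ell_2$ point queries on arbitrary networks. Recent work on $\ell_p$ heavy hitters [10] and sparse histograms [16] assumes direct links. Chattopadhyay, Radhakrishnan and Rudra [4] proved topology-dependent lower bounds by summing two-party bounds over cuts, and we sum over cuts as well.

Several of our tools are borrowed. Finding candidates before counting them appears in Cao and Wang [3]. Spending further bits only on surviving matches is familiar from protocols for equality [6] and sparse disjointness [8]. Removing bias by a randomly truncated sum is a Monte Carlo device [14]. Our two-party argument follows Bar-Yossef et al. [2].

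The new ingredients are the parameter $\Gamma$, a rule for how far each sample is verified, and one input distribution that is hard at all scales of the tree simultaneously.

## III. The Parameter Γ

For a given $\pi$, let $L(t)=|\{v:\mu_v\ge t\}|$. Then
$$\sum_{v,w}\min\{\mu_v,\mu_w\}=\int_0^\infty L(t)^2\,dt.$$
The uniform $\pi$ shows that $\Gamma\ge\sqrt n$. Since $\sum_v\mu_v\le h$, we also have $\Gamma\le\sqrt{nh}\le n$.

*Lemma 3.1:* Suppose the edges of $T$ are partitioned into downward paths, arranged in layers $k=0,1,\dots$. Suppose layer $k$ has $O(2^k)$ paths of at most $d_k$ edges each, and every path to the root uses $O(1)$ paths of each layer. Then $\Gamma^2=O(\sum_k2^kd_k^2)$.

*Proof:* In each layer, the values $\mu_v$ at the top edges of the paths sum to $O(1)$. So $O(1/t)$ of these paths contain an edge with $\mu_v\ge t$. Hence
$$2^{-j/2}L(2^{-j-1})=O\Big(\sum_k2^{k/2}d_k\cdot2^{-|j-k|/2}\Big).$$
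Square, sum over $j\ge0$, and apply Young's convolution inequality. ■

The algorithm uses a smoothed version of $L$. Put
$$\phi(x)=\min\{x^{3/4},x^{1/4}\},\qquad F(t)=\sum_v\phi(\mu_v/t).$$

*Lemma 3.2:* If $t_{k+1}\le t_k/2$ for all $k$, then $\sum_kt_kF(t_k)^2\le32\Gamma^2$.

*Proof:* We have $F(t)=\int_0^\infty\phi'(x)L(xt)\,dx$. By Minkowski's inequality,
$$\|F\|_2\le\|L\|_2\int_0^\infty\phi'(x)x^{-1/2}dx=4\|L\|_2\le4\Gamma.$$
As $F$ is decreasing, $t_kF(t_k)^2\le2\int_{t_k/2}^{t_k}F^2$. These intervals do not overlap. ■

## IV. An Optimal Algorithm for Every Tree

Let $\pi(v)$ be the fraction of the data held by $v$, and let $\Delta=\varepsilon N$. The nodes first compute their subtree totals. They then broadcast $N$ and the histogram of the rounded logarithms of these totals. This costs $O(n\log n\log(2N))$ bits and lets everyone compute $F$ within a factor of two. For brevity we write $F$ for this approximation too, which affects only constants.

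Next we hash the items into $U$ buckets, as in one row of a Count-Min sketch [5]. Here $U$ is a power of 4 in $[1/\varepsilon,4/\varepsilon)$. The expected mass colliding with any item is at most $\Delta$. From now on the buckets are our items. Write $z_i=y_i/\Delta$, so that $\sum_iz_i=1/\varepsilon$.

*Sampling at rate $s$* means that node $v$ creates a Poisson number of *tokens* of item $i$, with mean $sx_{i,v}/\Delta$. This is a Poisson version of the linear sampling function of [11], which corresponds to $s=\sqrt n$.

We encode integers with Elias codes. A list of $r$ nonnegative integers with sum at most $W$ then takes $O(1+r\log(2+W/r))$ bits. So does a multiset of $r$ elements of $[W]$, by coding its gaps. This bound is increasing and jointly concave in $(r,W)$, so we may substitute expectations into it.

### Counting a given set of items

*Lemma 4.1:* Suppose the coordinator knows $Q\subseteq[U]$. Suppose all nodes know a rate $s\ge1$ and a power of 4, $m$, with $|Q|\le m\le U$. Let $t=\varepsilon m/s$ and $z(Q)=\sum_{q\in Q}z_q$. The coordinator can obtain unbiased estimates of $y_q$, $q\in Q$, with variance $\Delta^2(z_q/s+O(1))$, at cost
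$$O\big((m+z(Q)/s)F(t)+n\log n\log U\big).$$

*Proof:* A shared random permutation gives each item a *name* of $\log_4U$ digits in base 4. For $0\le d\le D=\log_4(U/m)$, the *$d$-prefix* of a name consists of its first $\log_4m+d$ digits. Two distinct items have the same $d$-prefix with probability at most $4^{-d}/m$.

*Verification depths.* For $l\ge1$, let $a_l(v)$ count the edges $w$ on the path from $v$ to the root with $\mu_w<2^lt$. Let $R_v$ be the largest $R\in\{0,\dots,D\}$ such that
$$a_l(v)\le2^{-l}F(t)/s^2\quad\text{for all }1\le l\le R.\tag1$$
Passing the counters $a_l$ down the tree costs $O(n\log n\log U)$ bits.

For $x<2^l$ we have $x\le2^{3l/4}\phi(x)$. Therefore
$$\sum_v\pi(v)a_l(v)=\sum_{w:\,\mu_w<2^lt}\mu_w\le2^{3l/4}\,tF(t).$$
By Markov's inequality,
$$\pi\{v:R_v=l-1\}=O(2^{7l/4}ts^2)\qquad(1\le l\le D).\tag2$$

*The procedure.* Sample at rate $s$. Each token draws an independent $G$ with $\Pr[G\ge g]=2^{-g}$ for integers $g\ge0$.

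In phase $0$, every token asks whether its $0$-prefix begins some name in $Q$. In phase $d=1,\dots,D$, a token at $v$ asks the same about its $d$-prefix, provided that its previous answer was yes and $d\le R_v+G$. A question in phase $d$ carries weight $2^{\max\{0,d-R_v\}}$. Questions travel up the tree. Identical questions are merged and their weights are added. The answers travel back down.

Let $W(p)$ be the total weight of the questions about a prefix $p$. Let $q_d$ be the $d$-prefix of $q$. Its *siblings* are the three strings that differ from it only in the last digit. The estimate is
$$Y_q=\frac\Delta s\Big(W(q_0)-\sum_{d=1}^D\ \sum_{p\text{ a sibling of }q_d}W(p)\Big).\tag3$$

*Variance.* Each token of $q$ contributes exactly 1 to the bracket in (3). Consider a token of another item at $v$, and let $d$ be the first index at which its prefix differs from $q_d$. If $d=0$, it contributes nothing. Otherwise it contributes
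$$1-2^{\max\{0,d-R_v\}}\,\mathbf 1[d\le R_v+G].$$
Given the names and the tokens, these contributions are independent. They have mean zero and variance $2^{\max\{0,d-R_v\}}-1$.

Averaged over the names, this variance is at most
$$\sum_{d>R_v}\frac{4^{1-d}}m\,2^{d-R_v}=\frac{4^{1-R_v}}m,$$
and it is zero if $R_v=D$. Node $v$ has $m\pi(v)/t$ tokens in expectation. By (2), the other items therefore add variance
$$O\Big(\sum_{l\ge1}2^{7l/4}4^{-l}s^2\Big)=O(s^2).$$
The number of tokens of $q$ has mean and variance $sz_q$. This proves the claims about $Y_q$.

*Cost.* We ignore $O(1)$ bits per edge and phase. Fix an edge $v$ and let $x=\mu_v/t$, so that $T_v$ has $mx$ tokens in expectation. Let $mr_d$ be the expected number of distinct questions on $v$ in phase $d$.

Since $r_0\le\min\{1,x\}$, naming the questions of phase 0 takes $O(m\phi(x))$ bits. Later questions are named by a 4-bit mask for each question of the preceding phase. Each answer takes one bit. The expected total weight in any phase is at most $mx$. So if $\bar r_d\ge\max\{r_d,\,2^{-d}\min\{1,x\}\}$, the edge costs
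$$O\Big(m\phi(x)+m\log(2+x)\sum_d(d+1)\bar r_d\Big).\tag4$$

Let $d\ge1$ and $l=\lceil d/2\rceil$. A token that asks in phase $d$ is of one of three kinds.

1. Its item is not in $Q$. Such a token asks with probability at most $4^{1-d}\le4\cdot2^{-l}$.
2. Its item is in $Q$, and its node $w$ has $R_w<l$. Such a token asks with probability at most $2^{-l}$.
3. Its item is in $Q$, and its node $w$ has $R_w\ge l$. Let $mf_l(v)$ be the expected number of these tokens in $T_v$.

Also $r_d\le4$, since every question extends a prefix of a name in $Q$ by one digit. We may thus take $\bar r_0=\min\{1,x\}$ and
$$\bar r_d=4\min\{1,x2^{-l}\}+f_l(v)\,\mathbf 1[x<2^l].$$

The terms without $f_l$ contribute $O(mx)$ to (4) if $x\le1$, and $O(m\log^3(2+x))$ otherwise. Both are $O(m\phi(x))$, and summing over the edges gives $O(mF(t))$.

In the remaining terms, $(d+1)\log(2+x)=O(l^2)$. A token of the third kind at $w$ is counted on $a_l(w)$ edges, and $Q$ has $sz(Q)$ tokens in expectation. By (1), these terms total
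$$O\Big(\sum_l l^2\cdot sz(Q)\cdot2^{-l}F(t)/s^2\Big)=O\big(z(Q)F(t)/s\big).\qquad■$$

### Choosing the rates

Frequent items need high sampling rates, but there are few of them. We therefore group the items by a rough estimate and treat each group separately.

*Theorem 4.2:* On every tree, frequency estimation can be solved at cost $O(\Gamma(T)/\varepsilon+n\log^3(nN/\varepsilon))$.

*Proof:* Sample at rate 1 and send the whole multiset of tokens to the coordinator. Edge $v$ costs
$$O\big(1+(\mu_v/\varepsilon)\log(2+4/\mu_v)\big)=O(1+\phi(\mu_v)/\varepsilon).$$
By Lemma 3.2, the total is $O(n+\Gamma/\varepsilon)$.

Let $\hat z_i$ be the number of tokens of item $i$. It is Poisson with mean $z_i$, so
$$\mathbf E[1/(1+\hat z_i)]\le1/z_i.\tag5$$
Put $k(i)=\lceil\log(1+\hat z_i)\rceil$ and $Q_k=\{i:k(i)=k\}$. For $0\le k\le\max_ik(i)$, let $m_k$ be the least power of 4 that is at least $|\{i:k(i)\ge k\}|$. The coordinator broadcasts the $m_k$. We then apply Lemma 4.1 to each $Q_k$, with $m=m_k$, $s=2^k$ and fresh randomness.

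By (5), every estimate is unbiased with variance $O(\Delta^2)$. Chebyshev's inequality, and Markov's inequality for the initial hashing, give error $O(\Delta)$ with probability $2/3$. Rescaling $\varepsilon$ by a constant gives the required accuracy.

There are $O(\log U)$ groups in expectation, so the additive costs are as claimed. Let $t_k=\varepsilon m_k/2^k$. The $m_k$ do not increase, so $t_{k+1}\le t_k/2$. By Cauchy–Schwarz,
$$m_k+\frac{z(Q_k)}{2^k}\le\sqrt{\frac{t_k}\varepsilon}\left(\sqrt{2^km_k}+\Big(2^{-k}\sum_{q\in Q_k}z_q^2\Big)^{1/2}\right).$$
A second application, together with Lemma 3.2, bounds the remaining cost by
$$O\Big(\frac\Gamma{\sqrt\varepsilon}\Big)\cdot\Big(\sum_k2^km_k+\sum_i\frac{z_i^2}{1+\hat z_i}\Big)^{1/2}.$$
The first sum is at most $16\sum_i(1+\hat z_i)$. By this and (5), both sums have expectation $O(1/\varepsilon)$. Jensen's inequality finishes the proof. ■

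## V. A Matching Lower Bound

*Theorem 5.1:* There are absolute constants $c,C>0$ such that, for every tree $T$ and every $u\ge1/\varepsilon$, every protocol has cost at least $c\,\Gamma(T)/\varepsilon-Cn$ on some input with $N=O(n^2/\varepsilon)$.

We will split the edges into scales and plant frequent items at each scale. A single population of infrequent items will hide them at all scales at once. First we show that hidden contributions force an error.

*Lemma 5.2:* For every $c_0>0$ there is a $c_1>0$ with the following property. Let $\xi_g$ be independent bits with means $0<\theta_g\le1/2$. Let $Z_g\ge0$ vanish when $\xi_g=0$, and suppose that
$$\Pr[Z_g\ge\sigma_g/4\mid\xi_g=1]\ge c_0,$$
where $0<\sigma_g\le2$ and the numbers $\lambda_g=2\theta_g\sigma_g^2$ sum to 1. Suppose the $Z_g$ are independent given a random variable $\mathcal V$. Let $\delta_g$ be the total variation distance between the laws of $\mathcal V$ given $\xi_g=0$ and given $\xi_g=1$. If $\sum_g\lambda_g\delta_g\le c_0/3$, then every function $Y$ of $\mathcal V$ satisfies
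$$\Pr\Big[\big|Y-\sum_gZ_g\big|\ge c_1\Big]\ge c_1.$$

*Proof:* Let $(Z_g')$ be an independent copy of $(Z_g)$ given $\mathcal V$. Given $\xi_g=1$, the likelihood ratio of $\mathcal V$ in favor of $\xi_g=1$ exceeds 3 with probability at most $3\delta_g/2$. When it does not, $\Pr[\xi_g=0\mid\mathcal V]\ge1/4$. So the event $E_g=\{Z_g\ge\sigma_g/4,\ Z_g'=0\}$ has probability at least $\theta_g(c_0-3\delta_g/2)/4$.

Hence $S=\sum_g\sigma_g^2\mathbf 1[E_g]$ has mean at least $c_0/16$. Also $S\le\sum_g\sigma_g^2\xi_g$, so $\mathbf E[S^2]\le3$. By the Paley–Zygmund inequality, $S=\Omega(1)$ with probability $\Omega(1)$.

Given $\mathcal V$, the differences $Z_g-Z_g'$ are independent and symmetric. Their squares sum to at least $S/16$. Condition on their absolute values and apply Paley–Zygmund to the random signs. With probability at least $3/16$, the sum of the differences has absolute value at least $\sqrt S/8$. Finally, $Y-\sum Z_g$ and $Y-\sum Z_g'$ have the same law, so the triangle inequality gives the claim. ■

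### The hard distribution

*Scales.* Let $\pi$ attain $\Gamma$. Node $v$ has *class* $j\ge0$ if $2^{-j-1}<\mu_v\le2^{-j}$. Let $n_j$ be the size of class $j$ and let $A_j=n_j2^{-j/2}$. Then
$$\Gamma^2\le\sum_{j,k}A_jA_k2^{-|j-k|/2}\le6\|A\|_2^2.$$
For $j\ge-1$, define
$$b_j=\max\Big\{2^{-(j+1)/4},\ \max_k\frac{A_k2^{-|j-k|/4}}{\|A\|_2}\Big\},\qquad p_j=2^{-(j+1)/2}b_j,\qquad\tau_j=2^{-j}/p_j.$$
Consecutive $b_j$ differ by a factor of at most $2^{1/4}$. Also $b_j\le1$ and $\sum b_j^2=O(1)$. Hence $p_{-1}=1$, $\tau_{-1}=2$, and both sequences shrink by a factor of at least $2^{1/4}$ at each step. Moreover,
$$p_j\le2^{-j/2}\le\tau_j,\qquad\sum_jp_j/\tau_j=O(1),\qquad\sum_jn_jp_j=\Omega(\Gamma).\tag6$$

*Regions.* A node has at most one child of its own class. So class $j$ consists of downward paths with disjoint subtrees. Call the lowest node of each maximal such path its *gate*.

A path with top node $a$ and gate $g$ defines two *regions* of class $j$: the *core* $T_g$ and the *fringe* $T_a\setminus T_g$. The whole tree is a region of class $-1$. The *parent* of the core and of the fringe is the region of largest class below $j$ that contains $T_a$. Regions of class $j$ are disjoint, and each has $\pi$-mass at most $2^{-j}$.

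*Spreading.* Suppose an item reaches a region of class $k$. It then reaches each child region independently, with probability $p_j/p_k$ if the child has class $j$. A node $v$ of class $j$ receives the count $\pi(v)/p_j$ if the item reaches the class-$j$ region containing $v$. Otherwise it receives 0.

A *cluster* at a gate $g$ of class $j$ is the outcome of this process started at the core $T_g$. Its total count $Z$ has mean $\mu_g/p_j\in(\tau_j/2,\tau_j]$. Let $k(v,w)$ be the largest class of a region containing both $v$ and $w$. Then
$$\mathbf E[Z^2]=\sum_{v,w\in T_g}\frac{\pi(v)\pi(w)}{p_j\,p_{k(v,w)}}\le\frac{\mu_g}{p_j}\sum_{k\ge j}\tau_k=O(\tau_j^2).$$
By Paley–Zygmund, $\Pr[Z\ge\tau_j/4]\ge c_0$ for an absolute constant $c_0>0$.

*Items.* We use $m=\lfloor\eta/\varepsilon\rfloor$ independent items, for a small constant $\eta$. If $m=0$, the theorem is trivial because $\Gamma\le n$. Let $J=\lfloor2\log m\rfloor$.

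For each nonempty class $j\le J$, an item has *type $j$* with probability $p_j/12$. Otherwise it is *light*, which has probability at least $1/2$. A light item spreads from the whole tree, so its expected total count is 1.

For a gate $g$ of class $j$ whose path has $\ell_g$ edges, put
$$\lambda_g=\ell_g/n_j,\qquad\sigma_g=\max\{\tau_j,\sqrt{\lambda_g}\},\qquad\theta_g=\lambda_g/(2\sigma_g^2).$$
An item of type $j$ draws independent bits $\xi_g$ with means $\theta_g$, one for each gate of class $j$. Wherever $\xi_g=1$, it places a cluster with all counts multiplied by $\sigma_g/\tau_j$. Its expected total count is at most $\sum_g\theta_g\sigma_g\le1/\tau_j\le m$.

By (6), an item of random type has expected total count $O(1)$. Thus $\mathbf E[N]=O(m)$, even after conditioning on one item's type.

All counts are reals in $[0,2]$. To run a protocol on them, the nodes multiply by $\lceil2n/c_1\rceil$ and round down. This adds at most $c_1/2$ to the error in the original units. It produces integer inputs of total count $O(n^2/\varepsilon)$.

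### A cheap edge hides a cluster

Fix a protocol. Let $\omega$ denote all its coins, and let $C_v$ be its expected cost on edge $v$ under this distribution. Fix a nonempty class $j\le J$. The *label* of an item records its type and the regions of class below $j$ that it reaches.

*Lemma 5.3:* Let $v$ lie on the path of a gate $g$ of class $j$. Choose $i\in[m]$ uniformly, and condition on item $i$ having type $j$. The *outside view* consists of $i$, $\omega$, all labels, all counts outside $T_v$, and the transcript $\Pi$ on edge $v$. Its laws given $\xi_g=0$ and given $\xi_g=1$ for item $i$ have total variation distance $O\big(\sqrt{C_v/(mp_j)}\big)$.

*Proof:* Alice holds the counts in $T_v$. Bob holds all other counts and the labels. Let $\nu$ be the joint law of their two parts of one item. We define two laws for each player.

- $\alpha_0$ is the all-zero part for Alice, and $\alpha_1$ is the scaled cluster at $g$.
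- $\beta_1$ is the law of Bob's part for an item of type $j$.
- $\beta_0$ is the law of Bob's part for a light item that reaches the parent region of $T_g$ but not the fringe of $g$'s path.

Suppose first that $\sigma_g=\tau_j$, so that the cluster is unscaled. Let $k<j$ be the class of the parent region, and let $\rho=p_j/p_k\le2^{-1/4}$. Then
$$\nu\ \ge\ \tfrac12p_k(1-\rho)^2\,\alpha_0\times\beta_0+\tfrac12p_j(1-\rho)\,\alpha_1\times\beta_0+\tfrac1{24}p_j\,\alpha_0\times\beta_1.$$
So, for an absolute constant $\kappa>0$, each item $i'$ can be generated from a fair bit $B_{i'}$ and an independent *mode* $W_{i'}$, as follows.

- With probability $\kappa p_j$ the mode is I, and the item is drawn from $\alpha_{B_{i'}}\times\beta_0$.
- With probability $\kappa p_j$ the mode is II, and the item is drawn from $\alpha_0\times\beta_{B_{i'}}$.
- Otherwise the mode specifies both parts of the item completely.

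Given the modes $W$, the two players' inputs are independent. The bits are also independent, so
$$\sum_{i'}I(B_{i'};\Pi\mid W,\omega)\le H(\Pi\mid\omega)\le C_v.$$

Fix $i$, $\omega$ and the modes of the other items. Let $\Pi_{ab}$ be the law of the transcript when item $i$ is drawn from $\alpha_a\times\beta_b$. Write $\mathrm{hel}$ for the Hellinger distance. The information about a fair bit is at least the squared Hellinger distance between the two conditional laws [2]. Therefore
$$\mathbf E\big[\mathrm{hel}^2(\Pi_{00},\Pi_{10})+\mathrm{hel}^2(\Pi_{00},\Pi_{01})\big]\le\frac{C_v}{\kappa mp_j}.$$

By the rectangle property, the probability of a transcript under $\Pi_{ab}$ is a function of $a$ times a function of $b$. This gives $\mathrm{hel}(\Pi_{11},\Pi_{00})=\mathrm{hel}(\Pi_{10},\Pi_{01})$. The triangle inequality now yields
$$\mathbf E[\mathrm{hel}^2(\Pi_{11},\Pi_{01})]=O\big(C_v/(mp_j)\big).\tag7$$

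If instead $\sigma_g>\tau_j$, then $\theta_g=1/2$, and $\nu\ge\frac1{24}p_j(\alpha_0+\alpha_1)\times\beta_1$. Use mode I alone, with $\beta_1$ in place of $\beta_0$. This gives (7) directly.

Finally, condition also on the transcript. By the rectangle property, the law of Bob's input is then the same for $a=0$ and $a=1$. Adding his input to the view therefore does not increase the distance. Total variation is at most $\sqrt2$ times Hellinger distance, so the lemma follows from (7). ■

*Proof of Theorem 5.1:* Taking the median of $O(1)$ runs, we may assume that the failure probability is at most $c_1/4$. We claim that, for a small absolute constant $\delta>0$ and every $j\le J$,
$$\sum_{v\text{ of class }j}C_v\ \ge\ \delta\,mp_jn_j.\tag8$$

Suppose not. For each gate $g$ of class $j$, let $v_g$ be the cheapest edge on its path. Then $\sum_g\lambda_gC_{v_g}<\delta mp_j$.

Choose $i$ uniformly and condition on its having type $j$. Let $Z_g$ be its total count in $T_{v_g}$, so that $y_i=\sum_gZ_g$. Let $\mathcal V$ consist of $i$, $\omega$, all labels, all counts outside $\bigcup_gT_{v_g}$, and the transcripts on all the edges $v_g$. Then $\mathcal V$ determines $Y_i$.

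Given the labels, the subtrees of the different class-$j$ paths have inputs that are independent of each other and of the rest of the tree. The remaining counts in $\mathcal V$ and the transcripts constrain each of these subtrees separately. So the $Z_g$ are independent given $\mathcal V$.

For each $g$, $\mathcal V$ is a function of the outside view at $v_g$. Lemma 5.3 and Jensen's inequality give $\sum_g\lambda_g\delta_g=O(\sqrt\delta)$. For small $\delta$, Lemma 5.2 applies, and the error is at least $c_1$ with probability at least $c_1$.

On the other hand, $\mathbf E[\varepsilon N]=O(\eta)$. So the error reaches $c_1$ with probability at most $c_1/4+O(\eta/c_1)$. For small $\eta$ this is a contradiction, which proves (8).

All the bounds (8) concern the same distribution, so we may add them. For $j>J$ we have $mp_j\le1$. By (6), the total cost is at least
$$\delta\Big(m\sum_jn_jp_j-n\Big)=\Omega(\Gamma/\varepsilon)-O(n).\qquad■$$

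### Feedback is necessary

A protocol is *one-way* if nodes send messages only to their parents. Take the complete 4-ary tree of depth $K$, and replace each edge at level $k=1,\dots,K$ by a path of $2^{K-k}$ edges. The resulting tree has $n=\Theta(4^K)$. By Lemma 3.1, it has $\Gamma=O(\sqrt{n\log n})$.

*Theorem 5.4:* Let $u\ge1/\varepsilon$ and $\varepsilon\le c/\sqrt n$, for a small absolute constant $c$. On this tree, every one-way protocol has cost $\Omega(\sqrt n\log n/\varepsilon)$ on some input with $N=O(\sqrt n/\varepsilon)$. This holds even if all nodes are told $N$ within a factor of two.

*Proof:* Reduce the failure probability as before. Each of $m=\lfloor\eta/\varepsilon\rfloor$ items starts at the root. From each branching node that it reaches, it passes to two of the four successors, chosen uniformly. Every leaf it reaches receives the count $2^{-K}$, which we scale to 1 when running the protocol. In unscaled units $N=m$, and the nodes are told this value. Let $C_v$ be the costs under this distribution.

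Fix $k$. Let $v_g$ be the cheapest edge of each of the $4^k$ paths at level $k$. Each item is present in $T_{v_g}$ independently with probability $2^{-k}$, and then has total count $2^{-k}$ there. The message on $v_g$ depends only on $\omega$ and this subtree's input.

Given $\omega$, the information in this message about the $m$ presence bits sums to at most $C_{v_g}$. Choose $i$ uniformly. Let $\delta_g$ be the total variation distance between the laws of $(i,\omega,\text{message})$ with $i$ present and with $i$ absent. By Pinsker's inequality, $\delta_g^2=O(2^kC_{v_g}/m)$.

Now run the protocol on a different distribution. The $4^k$ subtrees are independent. In each of them, the items other than $i$ keep their previous law, while $i$ is present with probability $1/2$. The distances $\delta_g$ are unchanged. The total count has mean $m-1+2^{k-1}$ and variance at most $m+1$. Since $m/2^K$ is large, the total lies in $[m/2,2m]$ except with small probability, so the promise about $N$ holds.

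Apply Lemma 5.2 with $\sigma_g=2^{-k}$ and $\theta_g=1/2$, taking $\mathcal V$ to be $i$, $\omega$ and these messages. Correctness forces the average of the $\delta_g$ to be $\Omega(1)$. Hence the average of the $C_{v_g}$ is $\Omega(m2^{-k})$, and level $k$ costs $\Omega(m2^K)$ under the first distribution. Sum over the $K$ levels. ■

## VI. Grids and General Networks

*Theorem 6.1:* Consider the $2^K\times2^K$ grid with the coordinator at a corner. The minimum of $\Gamma(T)$ over its spanning trees is $\Theta(\sqrt{n\log n})$.

*Proof:* For $0\le x<2^K$, let $o(x)$ be the exponent of 2 in $x$, with $o(0)=K$. Let the parent of $(x,y)\ne(0,0)$ be $(x-1,y)$ if $o(x)\le o(y)$, and $(x,y-1)$ otherwise.

Split this tree into maximal straight segments. The rows and columns whose coordinate has exponent $k$ contain $O(4^{K-k})$ segments, each of length $O(2^k)$. Along a path to the root, the exponents of successive horizontal segments strictly increase, and so do those of successive vertical segments. Lemma 3.1 gives $\Gamma^2=O(K4^K)$.

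Conversely, take any spanning tree and the uniform $\pi$. Put
$$f(t)=\int_0^tL=tL(t)+\sum_{v:\,\mu_v<t}\mu_v.$$
The last sum is the mean tree distance to the connected set $S_t$ formed by the root and the nodes with $\mu_v\ge t$. For $r\ge1$, only $O(r(L(t)+r))$ grid points lie within distance $r$ of $S_t$.

Let $r=c\sqrt{nt}$ with $c$ a small constant, and let $1/(c^2n)\le t\le1$. Either $L(t)\ge\sqrt{n/t}$, or half the nodes are farther than $r$ from $S_t$. In both cases $f(t)=\Omega(\sqrt{nt})$. By Hardy's inequality,
$$4\Gamma^2\ge\int_0^1(f(t)/t)^2\,dt=\Omega(n\log n).\qquad■$$

Now let $G$ be any connected network with $n$ nodes besides the coordinator, and allow all its edges to be used. Order the vertices by farthest-first traversal [7]. Thus $v_0$ is the coordinator, and $v_i$ is a vertex farthest from $\{v_0,\dots,v_{i-1}\}$, at distance $\rho_i$.

*Theorem 6.2:* On $G$, frequency estimation can be solved at cost
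$$O\Big(\frac1\varepsilon\Big(\sum_i\rho_i^2\Big)^{1/2}+n\log^4(nN/\varepsilon)\Big).$$
If $u\ge1/\varepsilon$, every protocol has worst-case cost $\Omega(\max_i\rho_i\sqrt i/\varepsilon)-O(n)$.

*Proof:* For $2^k\le i<2^{k+1}$, join $v_i$ by a shortest path to the nearest of $v_0,\dots,v_{2^k-1}$. This path has at most $\rho_{2^k}$ edges. Treat the interior vertices of these paths as distinct relays without data.

The vertices $v_0,\dots,v_i$ are at mutual distance at least $\rho_i$, so $\rho_i=O(n/i)$. We therefore obtain a tree with $O(n\log n)$ nodes, which $G$ can simulate at equal cost. The $\rho_i$ do not increase, so Lemma 3.1 gives $\Gamma^2=O(\sum_i\rho_i^2)$. Apply Theorem 4.2.

For the lower bound, fix $i$ and let $r=\lceil\rho_i/2\rceil$. Consider the tree formed by $i$ paths of length $r$ joined at the root. It has $ir\le n$ edges and $\Gamma\ge r\sqrt i$.

For $1\le a\le i$, map each vertex at distance $d<r$ from $v_a$ to depth $r-d$ on path $a$. Map all other vertices to the root. This map is well defined and onto, and it sends adjacent vertices to nodes at distance at most 2. So the tree can simulate any protocol for $G$ at no more than twice the cost. Apply Theorem 5.1. ■

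The two leading terms differ by a factor $O(\sqrt{\log n})$. On grids of any fixed dimension $d\ge3$ we have $\rho_i=\Theta((n/i)^{1/d})$, and both terms are $\Theta(\sqrt n/\varepsilon)$, as on the star.

## VII. Remarks and Open Problems

Our bounds concern total communication and the accuracy of each item separately. They do not address the load of individual nodes, or the regime of large $\varepsilon$ in which the additive term dominates.

For the planar grid we have determined the cost of the best spanning tree. With unrestricted routing, the leading term lies between $\sqrt n/\varepsilon$ and $\sqrt{n\log n}/\varepsilon$. Our lower bound adds up the costs of different scales because, in a tree, they fall on different edges. It remains open whether coding across the cycles of the grid can make the same bits serve several scales.
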